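# The Price of Unknown Sparsity and Smoothness in Doubly-Robust Estimation of Conditional Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Series estimators of a conditional average treatment effect (CATE) can converge at the nonparametric rate when only one of two sparse nuisance models is correct. We determine what remains of this guarantee when the number of series terms must be chosen from the data. We use the uniform norm and assume overlap, bounded outcomes, and $d_z\ge n^2$ bounded, subgaussian, well-conditioned controls with $\ln d_z=n^{o(1)}$. The CATE depends on $d_x$ variables and has unknown Hölder smoothness in $[d_x/2,\bar\beta]$. The correct model has unknown sparsity $s\le n^{3/4}$. If $s\ln d_z\le\sqrt{n\ln n}$, one estimator attains the nonparametric rate at every smoothness, with no model for the other nuisance function. Beyond this threshold the guarantee fails abruptly. Once $s\ln d_z/\sqrt{n\ln n}\to\infty$, every estimator that adapts to smoothness in randomized experiments has error of larger order than $(n/\ln n)^{-1/4}$ under some law whose CATE is zero. The smallest factor within which one estimator can match all the minimax rates has exact order $(n/\ln n)^{1/8-d_x/(16\bar\beta)}$. This factor is bounded if both models are correct.

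## 1 Introduction

Let $D\in\{0,1\}$ be a treatment, $Y_1,Y_0$ the potential outcomes, and $Y=DY_1+(1-D)Y_0$ the observed outcome. Treatment is unconfounded given controls $Z\in\mathbb R^{d_z}$, which outnumber the $n$ observations. For a subvector $X$ of $Z$ with fixed dimension $d_x$, the conditional average treatment effect is
$$\mathbb E[Y_1-Y_0\mid X=x].$$

Baybutt and Navjeevan (2023) estimate this function with $k$ series terms. Their estimator keeps the nonparametric rate, and their confidence bands stay valid, when either a logistic propensity score model or a linear outcome model is misspecified. With normalized B-splines they require
$$s\,k^{3/2}\ln d_z/\sqrt n\to0, \tag{1.1}$$
where $s$ bounds the sparsity of the correct model and of $k$ limits of the incorrect one. They choose the first-stage penalties from the data and leave $k$ to the researcher.

Their bound on the first-stage bias grows with $k$, whereas the approximation error shrinks with $k$. Choosing $k$ therefore means balancing two biases of unknown size. This paper shows that the difficulty is shared by all estimators, and measures it. We work in the uniform norm, with bounded outcomes and the design and dimension conditions of Assumptions 2.1 and 2.2. For this summary, let the smoothness $\beta$ range over $[d_x/2,\bar\beta]$, let $d_z\ge n^2$ and $s\le n^{3/4}$, and write $N=n/\ln n$.

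First, as far as rates are concerned, (1.1) can be relaxed to $s\ln d_z\le\sqrt{n\ln n}$. Only the correct model needs to be sparse, and a data-driven $k$ attains $N^{-\beta/(2\beta+d_x)}$ for every $\beta$.

Second, the error of an adaptive estimator jumps at this threshold. Suppose an estimator attains the nonparametric rates whenever the data happen to come from a randomized experiment. If $s\ln d_z/\sqrt{n\ln n}\to\infty$, its worst-case error under misspecification is at least of order $\sqrt{s\ln d_z/n}$, even when the CATE is zero. This is the order of the Lasso error in the correct model, so no gain from first-stage bias reduction survives. For large $\bar\beta$, the error on the smoothest class moves from nearly $N^{-1/2}$ to worse than $N^{-1/4}$.

Third, an estimator may give up some accuracy in experiments in exchange for robustness. The best compromise misses the minimax rates by a factor of exact order
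$$N^{1/8-d_x/(16\bar\beta)}.$$
There is no such loss if the smoothness is known, or if both models are correct.

All three results follow from a necessary and sufficient condition for a family of rates to be attained by one estimator. Our upper bounds concern rates and do not include distributional approximations. Our assumptions are not nested with those of Baybutt and Navjeevan, who allow subgaussian outcomes.

**Prior Literature.** Semenova and Chernozhukov (2021) and Fan et al. (2022) give inference for the CATE when both first stages are consistent. For the average treatment effect, Tan (2020) allows one misspecified model with a sparse limit. Athey et al. (2018) and Wang and Shah (2020) leave one designated nuisance function unrestricted. Liu, Wang and Wang (2023) do so without knowing which one it is. That problem has no smoothing parameter. Cai and Guo (2017) show that confidence intervals in sparse regression cannot in general adapt to sparsity. The obstruction here already affects point estimation. Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026) study minimax rates for the CATE with smooth nuisance functions, rather than with sparse and possibly misspecified ones.

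The closest result we know is due to Liu and Gao (2019). They prove that a density estimator cannot adapt to both smoothness and the proportion of arbitrarily contaminated observations. Bakushinskii (1984) found a related obstruction for inverse problems with unknown noise level. Our data are uncontaminated and the target is identified. We show that weak observed confounders act as an adversarial perturbation, and we find the exact cost of not knowing its size. Comparing classes in pairs follows Cai and Low (2005), and our selection rule is a version of Lepski's (1991) method; see Chetverikov (2024) for a survey. Our first stage imposes moment conditions of the kind used by Liu, Wang and Wang (2023). It enforces them by the defensive forecasting of Vovk et al. (2005). Kern et al. (2024) use related multi-accuracy conditions for the CATE under covariate shift.

**Paper Structure.** Section 2 defines the models and the estimator. Section 3 bounds the first-stage bias from above and below. Section 4 gives the main results, and Section 5 passes from one treatment arm to the CATE. Section 6 concludes. Proofs are in the Appendix.

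**Notation.** For vectors, $\|\cdot\|_p$ is the $\ell_p$ norm and $\|\cdot\|_0$ counts nonzero entries. For functions on $[0,1]^{d_x}$, $\|\cdot\|_p$ is the Lebesgue $L^p$ norm and $\|\cdot\|_\infty$ is the supremum norm. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. Positive constants $c,C$ depend only on the fixed quantities in Section 2.1 and may change between lines. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. All statements are for sufficiently large $n$.

## 2 Setup

Until Section 5 the target is
$$g_0(x):=\mathbb E[Y_1\mid X=x].$$
The nuisance functions are $\pi^\star(Z)=\mathbb E[D\mid Z]$ and $m^\star(Z)=\mathbb E[Y\mid D=1,Z]$. We write $\omega^\star=1/\pi^\star$.

### 2.1 Setting

The quantities $d_x$, $0<\underline\beta<\bar\beta$, $\eta\in(0,1/3]$, $\zeta\in(0,1/2)$ and $K$ are fixed and known. We take $K$ to be at least the constant $K_0(d_x)$ of Lemma B.3.

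**Assumption 2.1 (Identification and Design).**

(i) The $n$ observations are i.i.d., $(Y_1,Y_0)\perp D\mid Z$, $\eta\le\pi^\star\le1-\eta$, and $|Y_1|,|Y_0|\le1$.

(ii) $X$ has a density on $[0,1]^{d_x}$ with values in $[1/K,K]$.

(iii) $\|Z\|_\infty\le1$. For every unit vector $u$, $\mathbb E[(u'Z)^2]\ge1/K$ and $\mathbb E[\exp\{(u'Z)^2/K\}\mid X]\le2$.

**Assumption 2.2 (Dimensions).** We have $d_z\ge n$ and $\ln d_z=n^{o(1)}$. Sparsity levels are integers with
$$1\le s\le\bar s:=d_z^{1/2-\zeta}\wedge\frac{n}{\ln n\,\ln d_z}.$$

For example, $d_z\ge n^2$ and $\zeta=1/8$ give $\bar s\ge n^{3/4}$.

Let $\mathcal H(\beta)$ be the unit Hölder ball. Its members have partial derivatives through order $\lceil\beta\rceil-1$ bounded by one. Those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one. We consider three specifications $M$:

- $M=\mathrm{OR}$: $m^\star(Z)=\alpha'Z$ with $\|\alpha\|_0\le s$, and no model for $\pi^\star$.
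- $M=\mathrm{PS}$: $\pi^\star(Z)=(1+e^{-\gamma'Z})^{-1}$ with $\|\gamma\|_0\le s$, and no model for $m^\star$.
- $M=\mathrm{both}$: both restrictions hold.

For $\theta=(\beta,s,M)$, let $\mathcal P(\theta)$ contain the laws that satisfy Assumption 2.1, specification $M$ at sparsity $s$, and $g_0\in\mathcal H(\beta)$. Let $\bar\Theta$ be the set of all $\theta$ with $\beta\in[\underline\beta,\bar\beta]$ and $s\le\bar s$. These objects depend on $n$.

**Definition 2.1.** A *profile* is a function $\rho:\Theta\to(0,\infty)$ on a nonempty set $\Theta\subseteq\bar\Theta$, where both may depend on $n$. It is *attainable* if there are estimators $\widehat g$ and a finite $L$, independent of $n$, such that
$$\sup_{\theta\in\Theta}\ \sup_{P\in\mathcal P(\theta)}P\big(\|\widehat g-g_0\|_\infty>L\rho(\theta)\big)\to0 .$$

The estimator may depend on the profile, but it is not told $\theta$.

### 2.2 Estimator

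Call observations $1,\dots,n_1=\lfloor n/2\rfloor$ the main sample, with average $\mathbb E_n$. The rest form the pilot sample, with average $\mathbb E_{\rm p}$.

*Pilot estimates.* Let $\ell_H(u)=u^2/2$ for $|u|\le3$ and $\ell_H(u)=3|u|-9/2$ otherwise. With $\lambda=C_\lambda\sqrt{\ln d_z/n}$ for a sufficiently large constant $C_\lambda$, compute
$$\widehat\alpha\in\arg\min_\alpha\ \mathbb E_{\rm p}[D\,\ell_H(Y-\alpha'Z)]+\lambda\|\alpha\|_1,$$
$$\widehat\gamma\in\arg\min_\gamma\ \mathbb E_{\rm p}[\ln(1+e^{\gamma'Z})-D\gamma'Z]+\lambda\|\gamma\|_1 .$$
Define bounded fitted values and their gradients by
$$\widehat m=\widehat\alpha'Z\,\mathbf 1\{|\widehat\alpha'Z|\le2\},\qquad G=Z\,\mathbf 1\{|\widehat\alpha'Z|\le2\},$$
$$\widehat\omega=1+e^{-\widehat\gamma'Z}\mathbf 1\{\widehat\gamma'Z\ge\ln\eta-1\},\qquad F=-(\widehat\omega-1)Z .$$

*Series terms.* Let $\mathcal K$ contain the numbers $1,2^{d_x},4^{d_x},\dots$ not exceeding $n/(\ln n\ln d_z)$. For $k\in\mathcal K$, divide $[0,1]^{d_x}$ into $k$ equal cubes. The basis terms of a cube $I$ are $\mathbf 1_I$ times the monomials of degree less than $\bar\beta$, in coordinates that rescale $I$ to the unit cube. Each such term $w$ satisfies $0\le w\le\mathbf 1_I$. The number of series terms is a fixed multiple of $k$.

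*Signals.* Observation $i$ of the main sample receives a weight and a prediction $(\omega_i,\mu_i)\in\mathcal R:=[1,1/\eta]\times[-1,1]$. Its augmented inverse propensity weighted (aIPW) signal is
$$\widehat Y_i=D_i\omega_i(Y_i-\mu_i)+\mu_i .$$
The pairs are chosen to control the *coordinate moments*
$$(D\omega-1)G_l,\qquad D(Y-\mu)F_l,\qquad l=1,\dots,d_z, \tag{2.1}$$
and the three *cross moments*
$$(D\omega-1)(\widehat m-\mu),\qquad (D\omega-1)(\omega-\widehat\omega),\qquad D(Y-\mu)(\omega-\widehat\omega). \tag{2.2}$$

Let $j$ index a choice of $k$, basis term $w$, moment, and sign. Let $\xi_{j,i}(\omega,\mu)$ be $w(X_i)$ times the signed moment at observation $i$. Put $L_j=\ln d_z$ for coordinate moments and $L_j=\ln n$ for cross moments, and set $\nu_j=\sqrt{kL_j/n}$. Define recursively
$$v_{j,0}=e^{-L_j},\qquad v_{j,i}=v_{j,i-1}\{1+\nu_j\xi_{j,i}(\omega_i,\mu_i)\}.$$
Collecting terms gives
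$$\sum_jv_{j,i-1}\nu_j\xi_{j,i}(\omega,\mu)=(D_i\omega-1)A_i(\omega,\mu)+D_i(Y_i-\mu)B_i(\omega,\mu), \tag{2.3}$$
where the affine functions $A_i,B_i$ depend only on the pilot sample, the earlier observations and $Z_i$. Choose $(\omega_i,\mu_i)\in\mathcal R$ so that
$$(\omega_i-\omega)A_i(\omega_i,\mu_i)+(\mu-\mu_i)B_i(\omega_i,\mu_i)\le0\quad\text{for all }(\omega,\mu)\in\mathcal R. \tag{2.4}$$
The solutions are the fixed points of the map that projects $(\omega-A_i,\mu+B_i)$ onto $\mathcal R$. One exists by Brouwer's theorem, and we take the lexicographically smallest.

Finally, $\widehat g_k$ is the least squares fit of the signals $\widehat Y_i$ on the basis terms at resolution $k$.

### 2.3 Selecting the Number of Series Terms

Write
$$N=\frac n{\ln n},\qquad \delta_s=\frac{s\ln d_z}{n},\qquad \phi(\beta)=\frac{2\beta}{2\beta+d_x},\qquad \epsilon(\beta)=N^{-\phi(\beta)/2}.$$
Thus $\epsilon(\beta)$ is the usual nonparametric rate in the uniform norm. Define
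$$r(\beta,s,M)=\begin{cases}\epsilon(\beta)\vee\delta_s,&M=\mathrm{both},\\ \epsilon(\beta)\vee\delta_s^{\,\phi(\beta)\vee\frac12},&M\in\{\mathrm{OR},\mathrm{PS}\}.\end{cases} \tag{2.5}$$
For a profile $\rho$ on $\Theta$, let
$$\Gamma(\rho)=\sup_{\theta,\theta'\in\Theta}\frac{r(\beta',s,M)}{\rho(\theta)\vee\rho(\theta')},\qquad \theta=(\beta,s,M),\quad\theta'=(\beta',s',M'). \tag{2.6}$$
The numerator combines the smoothness of one class with the first stage of the other.

Suppose $\Gamma(\rho)<\infty$, and put $\tilde\rho=1\wedge\Gamma(\rho)\rho$. Let $\mathcal T$ contain those $t\in\{1,\frac12,\frac14,\dots\}$ for which $\Theta_t:=\{\theta\in\Theta:\tilde\rho(\theta)\le t\}$ is nonempty. Let $\beta_t$ be the infimum of $\beta$ over $\Theta_t$. Let $k_t$ be the largest power of $2^{d_x}$ not exceeding $t^{-d_x/\beta_t}$. For a sufficiently large constant $C_1$, set
$$\widehat t=\min\big\{t\in\mathcal T:\ \|\widehat g_{k_t}-\widehat g_{k_{t'}}\|_\infty\le2C_1t'\ \text{ for all }t'\in\mathcal T,\ t'\ge t\big\},\qquad \widehat g=\widehat g_{k_{\widehat t}}. \tag{2.7}$$
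The proof of Theorem 4.1 shows that $\mathcal T$ is finite and that $k_t\in\mathcal K$.

## 3 Theory Overview

Two lemmas underlie the results. The first bounds the bias that our first stage passes to the second. The other shows that a bias of this size can be hidden from every procedure.

### 3.1 Uniform First-Stage Bounds

**Lemma 3.1 (Error at Every Resolution).** *Let Assumption 2.2 hold and let $P\in\mathcal P(\beta,s,M)$. With probability at least $1-C/n$, for all $k\in\mathcal K$,*
$$\|\widehat g_k-g_0\|_\infty\lesssim k^{-\beta/d_x}+\sqrt{k/N}+\begin{cases}\delta_s,&M=\mathrm{both},\\ \sqrt k\,\delta_s\wedge\sqrt{\delta_s},&M\in\{\mathrm{OR},\mathrm{PS}\}.\end{cases}$$

The three terms are approximation error, sampling error and first-stage bias. The construction of $\widehat g_k$ does not use $\beta$, $s$ or $M$. The pilot estimate of a misspecified model need not converge.

### 3.2 Hiding First-Stage Bias

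For a function $g$ with $|g|\le1/4$, define a randomized experiment $Q_g$ as follows.

- The controls are $Z=(1,V,X',W')'$, with $X$ uniform on the cube.
- $V\in\{-1,1\}$ has $\mathbb E[V\mid X]=2g(X)$.
- $W$ consists of $d_z-d_x-2$ independent fair signs, independent of $(X,V)$.
- $Y_0=0$, and $Y_1\in\{-1,1\}$ has $\mathbb E[Y_1\mid Z]=V/2$.
- $D$ is an independent fair coin.

Then $g_0=g$. By Lemma B.3, $Q_g\in\mathcal P(\beta,1,\mathrm{both})$ whenever $g\in\mathcal H(\beta)$. Such a $Q_g$ therefore belongs to every class with smoothness $\beta$.

**Lemma 3.2 (Hidden Bias).** *Let Assumption 2.2 hold. There is a constant $c_1>0$ with the following property. Take $2\le s\le\bar s$, any $M$, and measurable functions $g,b$ with $|g+b|\le1/4$ and*
$$\|b\|_2\le c_1\delta_s,\qquad\|b\|_\infty\le c_1\sqrt{\delta_s}. \tag{3.1}$$
*If $M=\mathrm{both}$, suppose also that $b$ is constant. Then there is a finite family $\{P_S\}_{S\in\mathcal S}$ of laws satisfying Assumption 2.1 and specification $M$ at sparsity $s$, with $Y_0=0$ and $g_0=g$, whose observed samples obey*
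$$\mathrm{TV}\Big(\frac1{|\mathcal S|}\sum_{S}P_S^{\,n},\ Q_{g+b}^{\,n}\Big)\le C\big(d_z^{-\zeta/2}+n^{-1}\big).$$

Here TV is total variation distance. No balance check, specification test or cross-validation criterion can separate these observational studies from an experiment whose effect differs by $b$.

The intuition comes from the product form of the aIPW bias. A correct model has one coefficient vector for all $x$, so its undetectable error, of size $\sqrt{\delta_s}$, is spread over the whole cube. The error of a misspecified model can be concentrated on a cell of volume $1/k$. There it can have size $\sqrt{k\delta_s}\wedge1$ and remain undetectable. The product is the last term of Lemma 3.1.

For $k\le1/\delta_s$, this bias and the sampling error both grow like $\sqrt k$. Their ratio is $s\ln d_z/\sqrt{n\ln n}$. A selection rule tuned to sampling error therefore absorbs the bias at all these resolutions or at none of them. In the second case it mistakes the bias for heterogeneity and selects a large $k$, where the bias is greatest.

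Sparsity of the misspecified limits does not remove the problem. Under $P_S$, all but $s+d_x+1$ controls are independent fair signs, independent of the other variables. A nonzero coefficient on one of them increases the weighted population objectives of Baybutt and Navjeevan (2023, equations 2.10–2.11). Their limits thus have at most $s+d_x+1$ nonzero entries, for every nonnegative basis term.

## 4 Main Results

### 4.1 Attainable Rates

**Theorem 4.1 (Attainable Profiles).** *Let Assumption 2.2 hold. A profile $\rho$ is attainable if and only if $\Gamma(\rho)=O(1)$. Whenever $\Gamma(\rho)<\infty$, the estimator (2.7) satisfies*
$$P\big(\|\widehat g-g_0\|_\infty>C\,\Gamma(\rho)\rho(\theta)\big)\le C/n\qquad\text{for all }\theta\in\Theta,\ P\in\mathcal P(\theta).$$

Taking $\Theta$ to be a single point shows that $r(\theta)$ is the minimax rate on $\mathcal P(\theta)$. The theorem also identifies cases in which adaptation is free. Directly from (2.5) and (2.6), $\Gamma(r)=1$ on any $\Theta$ on which

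- $\beta$ is constant; or
- $s$ is constant and $M\in\{\mathrm{OR},\mathrm{PS}\}$; or
- $M=\mathrm{both}$.

We now let smoothness and sparsity vary together under misspecification. Put
$$\beta_*=\underline\beta\vee\frac{d_x}2,\qquad \phi_*=\phi(\beta_*),\qquad\bar\phi=\phi(\bar\beta).$$

### 4.2 The Sparsity Threshold

**Theorem 4.2 (Sharp Threshold).** *Let Assumption 2.2 hold and let $\bar\beta>d_x/2$.*

*(i) The following profile is attainable on $\bar\Theta$:*
$$\rho(\beta,s,M)=\begin{cases}\epsilon(\beta),&s\ln d_z\le\sqrt{n\ln n},\\ \epsilon(\beta)\vee\delta_s,&s\ln d_z>\sqrt{n\ln n},\ M=\mathrm{both},\\ \epsilon(\beta)\vee\delta_s^{\phi_*},&s\ln d_z>\sqrt{n\ln n},\ M\in\{\mathrm{OR},\mathrm{PS}\}.\end{cases}$$

*(ii) Let $\widehat g$ be any estimator that attains the rate $\epsilon(\beta_*)$ uniformly over the experiments $Q_g$ with $g\in\mathcal H(\beta_*)$. Let $s\le\bar s$ satisfy $s\ln d_z/\sqrt{n\ln n}\to\infty$. For either $M\in\{\mathrm{OR},\mathrm{PS}\}$ and any point $x_0$, there are laws $P_n\in\mathcal P(\bar\beta,s,M)$ with $g_0\equiv0$ such that*
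$$P_n\big(|\widehat g(x_0)|\ge c\,\delta_s^{\phi_*}\big)\to1 .$$

In part (ii), $\delta_s^{\phi_*}/\epsilon(\beta_*)\to\infty$. The estimator thus does worse on a zero effect than it does on experiments of smoothness only $\beta_*$. A band of width $O(\epsilon(\beta_*))$ centered at it has coverage tending to zero under $P_n$. When $\underline\beta\le d_x/2$, the lower bound is $c\sqrt{\delta_s}$.

The minimax rate (2.5) has no jump at the threshold, so the jump is caused by adaptation. Knowing which model is correct does not prevent it.

### 4.3 The Price of Adaptation

**Theorem 4.3 (Exact Order of the Price).** *Let Assumption 2.2 hold with $\bar s\ge n^{3/4}$, and let $\bar\beta>d_x/2$. For a positive sequence $\Lambda_n$, the profile $\Lambda_nr$ is attainable on $\bar\Theta$ if and only if $N^\kappa=O(\Lambda_n)$, where*
$$\kappa=\frac{\phi_*}2\Big(1-\frac{\phi_*}{\bar\phi}\Big)>0 .$$
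*The same holds on the part of $\bar\Theta$ with $s\le n^{3/4}$. If $\underline\beta\le d_x/2$, then $\kappa=\frac18-\frac{d_x}{16\bar\beta}$.*

For example, take $d_x=1$, $\underline\beta=1$ and $\bar\beta=4$, so that $\kappa=1/12$. In one class $g_0$ is Lipschitz, and both models are correct with $s=1$. In another $g_0$ has smoothness four, and one model is correct with $\delta_s\asymp N^{-3/8}$. Each class has minimax rate $N^{-1/3}$. No estimator is faster than $N^{-1/4}$ on both.

**Remark 4.1 (Integrated losses).** The two extremal classes in the proof both have uniform rate of order $\delta_s^{\bar\phi}$. They are confused through a bump of height of order $t=\delta_s^{\phi_*}$ and width $t^{1/\beta_*}$. Placed at the center of the cube, this bump has $L^p$ norm of order $\delta_s^{\phi_*+2(1-\phi_*)/p}$. A polynomial price therefore also arises in $L^p$ whenever $\phi_*+2(1-\phi_*)/p<\bar\phi$. This covers each $p>2$ once $\bar\beta$ is large enough. We do not determine the exact price in $L^p$.

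## 5 Estimation of the Conditional Average Treatment Effect

To state the results for the CATE, let OR require an $s$-sparse linear regression in each arm, and impose $\mathcal H(\beta)$ on the CATE alone. Construct a second set of signals with $1-D$ in place of $D$, and regress the difference of the two signals on the basis terms.

Bound (A.6) below holds in each arm and uses no smoothness. Subtracting the two bounds and applying the last step of that proof gives Lemma 3.1 for the CATE. All our lower-bound constructions have $Y_0=0$, so their CATE is $g_0$. Theorems 4.1–4.3 therefore hold unchanged for the CATE.

## 6 Conclusion

Under our assumptions, a doubly-robust CATE estimator can select its own number of series terms at no cost in rate when $s\ln d_z\le\sqrt{n\ln n}$. Beyond that order, weak confounding can imitate a local treatment effect that is larger than the sampling error. A researcher who knows neither the smoothness nor the sparsity must then trade accuracy for rough effects against protection from misspecification. Theorem 4.1 describes every available trade, and Theorem 4.3 gives the smallest worst-case loss.

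## Appendix A. Proofs for Results in Main Text

### A.1 Proofs for First-Stage Results

#### Proof of Lemma 3.1

Write $\delta=\delta_s$ and $\sigma_k=\sqrt{k/N}$. For a basis term $w$ of a cube $I$ at resolution $k$, put $\langle f\rangle_w=k\,\mathbb E_n[w(X_i)f_i]$. Write $\langle f\rangle_I$ when $w=\mathbf 1_I$. There are at most $Cn$ basis terms over all resolutions.

Condition on a pilot sample for which Lemma B.1 holds for the models specified by $M$. Let $\mathcal F_i$ be generated by the pilot sample and observations $1,\dots,i$. Each event below has probability at least $1-C/n$, simultaneously over all basis terms.

*Step 1: Sampling errors.* We use Freedman's (1975) inequality. If martingale differences are bounded by $R$ and their conditional variances sum to at most $v$, their sum exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2v+2Rt)\}$.

Let $f_i$ be adapted and bounded by a constant, with $\mathbb E[f_i\mid\mathcal F_{i-1},X_i]=0$. Since $P(X\in I)\le K/k$ and $n/k\ge\ln n$, the inequality and a union bound give
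$$|\langle f\rangle_w|\lesssim\sigma_k. \tag{A.1}$$
We apply (A.1) to at most four sequences $f$.

Let $p_I$ be the vector of basis terms of $I$. By the same inequality, each entry of $\widehat Q_I=k\,\mathbb E_n[p_Ip_I']$ is within $C\sigma_k=o(1)$ of its mean. Assumption 2.1(ii) then gives
$$\|\widehat Q_I^{-1}\|_{\rm op}\lesssim1,\qquad\langle1\rangle_I\lesssim1. \tag{A.2}$$

For a unit vector $u$, Assumption 2.1 gives $\mathbb E\exp\{\mathbf 1_I(X)(u'Z)^2/K\}\le1+K/k$. By Markov's inequality, $\sum_i\mathbf 1_I(X_i)(u'Z_i)^2\le K(Kn/k+2\ln n)$ with probability at least $1-n^{-2}$. Let $\Delta$ be $\alpha-\widehat\alpha$ or $\gamma-\widehat\gamma$, for a correct model. Lemma B.1 and Cauchy–Schwarz yield
$$\langle(\Delta'Z)^2\rangle_I\lesssim\delta,\qquad\langle|\Delta'Z|\rangle_I\lesssim\sqrt\delta. \tag{A.3}$$

*Step 2: The moment conditions.* The $\xi_{j,i}$ are bounded and $\nu_j\le(\ln n)^{-1/2}$. Hence $|\nu_j\xi_{j,i}|\le1/2$, and all $v_{j,i}$ are positive. By (2.3), the conditional mean of $\sum_j(v_{j,i}-v_{j,i-1})$ given $\mathcal F_{i-1}$ and $Z_i$ is
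$$\pi^\star\big\{(\omega_i-\omega^\star)A_i(\omega_i,\mu_i)+(m^\star-\mu_i)B_i(\omega_i,\mu_i)\big\}.$$
This is nonpositive by (2.4), because $(\omega^\star,m^\star)\in\mathcal R$. So $\sum_jv_{j,i}$ is a positive supermartingale with initial value at most $Cn$. With probability at least $1-C/n$, its final value is at most $n^2$. On that event, for every $j$,
$$\sum_i\ln\{1+\nu_j\xi_{j,i}(\omega_i,\mu_i)\}\le L_j+2\ln n\le3L_j .$$
Use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. By (A.2), $\nu_j^2\sum_i\xi_{j,i}^2\lesssim L_j$, so $\sum_i\xi_{j,i}\lesssim L_j/\nu_j$. Both signs are included among the indices. Therefore
$$|\langle f\rangle_w|\lesssim\sqrt{k\ln d_z/n}\ \text{ for }f\text{ in (2.1)},\qquad|\langle f\rangle_w|\lesssim\sigma_k\ \text{ for }f\text{ in (2.2)}. \tag{A.4}$$

*Step 3: Correct outcome model.* Suppressing $i$, we have
$$\widehat Y-g_0=\{D\omega(Y-m^\star)+m^\star-g_0\}+(D\omega-1)(\widehat m-\mu)+(D\omega-1)(m^\star-\widehat m). \tag{A.5}$$
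The pair $(\omega_i,\mu_i)$ is determined by $\mathcal F_{i-1}$ and $Z_i$, so (A.1) applies to the first term. The second is a cross moment.

For the third term, let $\Delta=\alpha-\widehat\alpha$. If $|\widehat\alpha'Z|>2$, then $|\Delta'Z|\ge1\ge|m^\star|$. Thus in all cases
$$|m^\star-\widehat m|\le|\Delta'Z|,\qquad|m^\star-\widehat m-\Delta'G|\le(\Delta'Z)^2 .$$
By (A.3), the first inequality bounds $|\langle(D\omega-1)(m^\star-\widehat m)\rangle_w|$ by $C\sqrt\delta$. By (A.3), (A.4) and Lemma B.1, the second bounds it by
$$C\|\Delta\|_1\sqrt{k\ln d_z/n}+C\delta\lesssim\sqrt k\,\delta .$$

*Step 4: Correct propensity score model.* Now use
$$\widehat Y-g_0=\{D\omega^\star(Y-\mu)+\mu-g_0\}+D(Y-\mu)(\omega-\widehat\omega)-D(Y-\mu)(\omega^\star-\widehat\omega).$$
Again (A.1) applies to the first term, and the second is a cross moment.

Let $\Delta=\gamma-\widehat\gamma$. Overlap gives $\gamma'Z\ge\ln\eta$. If $\widehat\gamma'Z\ge\ln\eta-1$, apply Taylor's theorem to $e^{-u}$ on $[\ln\eta-1,\infty)$. Otherwise $\Delta'Z\ge1$, $F=0$ and $|\omega^\star-\widehat\omega|\le1/\eta$. In both cases
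$$|\omega^\star-\widehat\omega|\lesssim|\Delta'Z|,\qquad|\omega^\star-\widehat\omega-\Delta'F|\lesssim(\Delta'Z)^2 .$$
As in Step 3, the third term contributes at most $C(\sqrt k\,\delta\wedge\sqrt\delta)$.

*Step 5: Both models correct.* Write $D\omega-1=\pi^\star(\omega-\omega^\star)+(D-\pi^\star)\omega$. The second cross moment and (A.1) give
$$\langle\pi^\star(\omega-\omega^\star)(\omega-\widehat\omega)\rangle_I\lesssim\sigma_k.$$
Since $2(\omega-\omega^\star)(\omega-\widehat\omega)\ge(\omega-\omega^\star)^2-(\omega^\star-\widehat\omega)^2$, it follows from (A.3) that
$$\langle\pi^\star(\omega-\omega^\star)^2\rangle_I\lesssim\sigma_k+\delta .$$
Using (A.1) once more, the last term of (A.5) satisfies
$$|\langle(D\omega-1)(m^\star-\widehat m)\rangle_w|\lesssim\sigma_k+\langle\pi^\star(\omega-\omega^\star)^2\rangle_I+\langle(m^\star-\widehat m)^2\rangle_I\lesssim\sigma_k+\delta .$$

*Step 6: The series fit.* Steps 3–5 show that
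$$|\langle\widehat Y-g_0\rangle_w|\lesssim\sigma_k+\begin{cases}\delta,&M=\mathrm{both},\\ \sqrt k\,\delta\wedge\sqrt\delta,&\text{otherwise.}\end{cases} \tag{A.6}$$
Let $g_I$ be the Taylor polynomial of $g_0$ of degree $\lceil\beta\rceil-1$ at the center of $I$. On $I$ we have $|g_0-g_I|\lesssim k^{-\beta/d_x}$ and
$$\widehat g_k(x)-g_I(x)=p_I(x)'\widehat Q_I^{-1}\,k\,\mathbb E_n\big[p_I\{(\widehat Y-g_0)+(g_0-g_I)\}\big].$$
The lemma follows from (A.2) and (A.6). ∎

#### Proof of Lemma 3.2

We mix over a randomly placed set of weak confounders. The second-moment method for such mixtures is standard; see Ingster et al. (2010) and Cai and Guo (2017).

*Step 1: A bounded confounding index.* Put $c_0=(1/64)\wedge(\zeta/6)$, $c_1=c_0/64$ and $\tau=\sqrt{c_0\delta_s}$. Let $\mathcal S$ contain all sets of $s-1$ coordinates of $W$. For $S\in\mathcal S$ define
$$T=(s-1)^{-1/2}\sum_{l\in S}W_l,\qquad\Omega_S=\{\tau|T|\le1/4\}.$$
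Let $\Pr$ be the uniform law of $W$, and let $\mathbb E_\Omega$ denote expectation under $\Pr(\cdot\mid\Omega_S)$. Hoeffding's inequality and $\delta_s\le1/\ln n$ give
$$\Pr(\Omega_S^c)\le2e^{-1/(32\tau^2)}\le2n^{-2}. \tag{A.7}$$
Under $\Pr$ we have $\mathbb ET^2=1$ and $\mathbb ET^4\le3$, so $\mathbb E|T|\ge3^{-1/2}$ by Hölder's inequality. Consequently
$$\mathbb E_\Omega|T|\ge3^{-1/2}-\Pr(\Omega_S^c)^{1/2}\ge\tfrac12,\qquad \tfrac14\le\mathbb E_\Omega T^2\le1 .$$
The conditional law of $T$ is symmetric.

*Step 2: The laws $P_S$.* Define an outcome shift $q$, a density $f$ and a number $\tau_M$ by the following table.

| $M$ | $q(x,T)$ | $f(x,T)$ | $\tau_M$ |
|---|---|---|---|
| OR | $\tau T$ | $1-a(x)\operatorname{sgn}T$ | $\tau\,\mathbb E_\Omega\lvert T\rvert$ |
| PS | $a(x)\operatorname{sgn}T$ | $e^{-\tau T}/\mathbb E_\Omega\cosh\tau T$ | $\mathbb E_\Omega\sinh(\tau\lvert T\rvert)/\mathbb E_\Omega\cosh\tau T$ |
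| both | $a(x)T$ | $e^{-\tau T}/\mathbb E_\Omega\cosh\tau T$ | $\mathbb E_\Omega[T\sinh\tau T]/\mathbb E_\Omega\cosh\tau T$ |

Here $a=2b/\tau_M$, which is constant in the last row. Since $1\le\cosh\tau T\le2$ on $\Omega_S$, each $\tau_M$ is at least $\tau/8$. Hence (3.1) gives $\|a\|_\infty\le1/4$ and $\|a\|_2\le\tau/4$.

In every row, $|q|\le1/4$ and $1/2\le f\le2$ on $\Omega_S$. By symmetry,
$$\mathbb E_\Omega q=0,\qquad\mathbb E_\Omega f=1,\qquad\mathbb E_\Omega[qf]=-\tau_Ma(x)=-2b(x). \tag{A.8}$$
Also
$$\int\mathbb E_\Omega q^2\,dx\le\tau^2,\qquad\int\mathbb E_\Omega(f-1)^2\,dx\le2\tau^2. \tag{A.9}$$
For the exponential density, the last bound follows from $\mathbb E_\Omega(f-1)^2\le\mathbb E_\Omega(e^{-\tau T}-1)^2\le e^{1/2}\tau^2$.

Under $P_S$, draw $(X,V,D)$ as under $Q:=Q_{g+b}$. If $D=1$, draw $W$ from $\Pr(\cdot\mid\Omega_S)$. If $D=0$, draw it with density $f(X,T)$ relative to that law. Set $Y_0=0$. Given $(Z,D)$, let $Y_1\in\{-1,1\}$ have mean $V/2+q(X,T)$.

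Treatment is unconfounded, with
$$m^\star=V/2+q,\qquad\pi^\star=1/(1+f)\in[1/3,2/3].$$
In the first and third rows, $m^\star$ is linear in $V$ and the $s-1$ selected signs. In the second and third rows, $\pi^\star$ is logistic in the intercept and those signs. Thus specification $M$ holds, and Lemma B.3 gives the design conditions. By (A.8),
$$g_0=g+b+\tfrac12\mathbb E_\Omega q+\tfrac12\mathbb E_\Omega[qf]=g .$$

*Step 3: Likelihood ratios.* Let
$$H_S=\mathbf 1_{\Omega_S}\Big\{\frac{DYq}{1+YV/2}+(1-D)(f-1)\Big\}.$$
Then $H_S\ge-1/2$. By (A.8) and (A.9),
$$\mathbb E_Q[H_S\mid X,V,D,Y]=0,\qquad\mathbb E_QH_S^2\le3\tau^2 .$$
Let $\tilde P_S$ have density $1+H_S$ relative to the observed law under $Q$. It gives $\Omega_S$ probability $\Pr(\Omega_S)$, and the observed law under $P_S$ equals $\tilde P_S(\cdot\mid\Omega_S)$. By (A.7), $\mathrm{TV}(P_S^n,\tilde P_S^n)\le2/n$.

*Step 4: The mixture.* Fix $(X,V,D,Y)$. Then $H_S$ is a symmetric, mean-zero function of $(W_l)_{l\in S}$, and it is the same function for every $S$. Its expansion in products of signs therefore has the form
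$$H_S=\sum_{\emptyset\ne U\subseteq S}h_{|U|}\prod_{l\in U}W_l .$$
Let $J=|S\cap S'|$. For $u\ge1$ we have $\binom Ju\le\frac J{s-1}\binom{s-1}u$. Orthonormality of the products gives
$$0\le\mathbb E_Q[H_SH_{S'}]=\sum_{u\ge1}\binom Ju\mathbb E_Qh_u^2\le\frac{J}{s-1}\mathbb E_QH_S^2\le\frac{3\tau^2J}{s-1}.$$
This is a version of the correlation bound for partial sums in Dembo et al. (2001).

Since $3n\tau^2/(s-1)\le6c_0\ln d_z\le\zeta\ln d_z$, averaging over independent uniform $S,S'$ yields
$$1+\chi^2\Big(\frac1{|\mathcal S|}\sum_S\tilde P_S^n,\ Q^n\Big)=\mathbb E_{S,S'}\big(1+\mathbb E_Q[H_SH_{S'}]\big)^n\le\mathbb E\,d_z^{\zeta J}.$$
The variable $J$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). As $W$ has at least $d_z/2$ coordinates and $s^2\le d_z^{1-2\zeta}$,
$$\mathbb E\,d_z^{\zeta J}\le\big(1+2s\,d_z^{\zeta-1}\big)^{s}\le\exp(2d_z^{-\zeta}).$$
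The inequality $\mathrm{TV}\le\sqrt{\chi^2}$ and Step 3 complete the proof. ∎

### A.2 Proofs of Main Results

#### Proof of Theorem 4.1

*Step 1: One resolution serves all of $\Theta_t$.* Since $r\le1$, (2.6) implies $r(\beta',s,M)\le\tilde\rho(\theta)\vee\tilde\rho(\theta')$ for all $\theta,\theta'\in\Theta$. Fix $t\in\mathcal T$ and $\theta=(\beta,s,M)\in\Theta_t$. Let $\beta'$ approach $\beta_t$ within $\Theta_t$. By continuity,
$$r(\beta_t,s,M)\le t. \tag{A.10}$$
In particular $t\ge\epsilon(\beta_t)\ge N^{-1/2}$, so $\mathcal T$ is finite. Also $k_t\le N^{d_x/(2\underline\beta+d_x)}$, so $k_t\in\mathcal K$ because $\ln d_z=n^{o(1)}$.

We bound the three terms of Lemma 3.1 at $k_t$. The approximation error is at most $k_t^{-\beta_t/d_x}\le2^{\bar\beta}t$. Since $\sqrt{k_t}\le t^{1-1/\phi(\beta_t)}$, for $u>0$ we have
$$u^{\phi(\beta_t)}\le t\quad\Longrightarrow\quad u\sqrt{k_t}\le t. \tag{A.11}$$
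Taking $u=N^{-1/2}$ bounds the sampling error by $t$.

The first-stage bias is also at most $t$. If $M=\mathrm{both}$, (A.10) gives $\delta_s\le t$. Otherwise (A.10) gives either $\sqrt{\delta_s}\le t$ or $\delta_s^{\phi(\beta_t)}\le t$. In the latter case (A.11) gives $\sqrt{k_t}\,\delta_s\le t$.

*Step 2: Selection.* Let $P\in\mathcal P(\theta)$, and let $t^*$ be the smallest element of $\mathcal T$ with $t^*\ge\tilde\rho(\theta)$. Then $t^*\le2\tilde\rho(\theta)$. On the event of Lemma 3.1, Step 1 gives $\|\widehat g_{k_t}-g_0\|_\infty\le C_1t$ for all $t\ge t^*$ in $\mathcal T$; this determines $C_1$. So $t^*$ passes the comparisons in (2.7), and $\widehat t\le t^*$. It follows that
$$\|\widehat g-g_0\|_\infty\le\|\widehat g-\widehat g_{k_{t^*}}\|_\infty+C_1t^*\le3C_1t^*\le6C_1\Gamma(\rho)\rho(\theta).$$

*Step 3: Necessity.* Suppose that some $\widehat g$ attains $\rho$ but that $\Gamma(\rho)$ is not $O(1)$. Along a subsequence there are $\theta,\theta'\in\Theta$ with $\rho(\theta)\vee\rho(\theta')=o(t)$, where $t=r(\beta',s,M)$.

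If $t=\epsilon(\beta')$ infinitely often, then along those $n$ the estimator has error $o(\epsilon(\beta'))$ uniformly over the experiments in $\mathcal P(\theta')$. This contradicts Lemma B.2(ii).

We may therefore assume $t>\epsilon(\beta')$. Then $s\ge2$, because $\delta_1\le N^{-1/2}$. Fix a point $x_0$. If $M=\mathrm{both}$, then $t=\delta_s$, and we take the constant function $b=c_2t$, with $c_2$ from Lemma B.2. Otherwise $t=\delta_s^{\phi(\beta')}\wedge\sqrt{\delta_s}$, and we take the bump $b=b_{t,\beta'}$ of that lemma, centered at $x_0$. In both cases $b\in\mathcal H(\beta')$, $b(x_0)=c_2t$, and (3.1) holds.

Apply Lemma 3.2 with $g=0$. Then $Q_b\in\mathcal P(\theta')$ and every $P_S\in\mathcal P(\theta)$. The event $\{|\widehat g(x_0)|\ge c_2t/2\}$ has probability tending to one under $Q_b$, and to zero uniformly over the $P_S$. This contradicts the total variation bound. ∎

#### Proof of Theorem 4.2

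(i) We show $\Gamma(\rho)\le1$. Always $\rho(\theta')\ge\epsilon(\beta')$. There are three cases for $\theta$.

- If $s\ln d_z\le\sqrt{n\ln n}$, then $\delta_s\le N^{-1/2}$ and $r(\beta',s,M)=\epsilon(\beta')$.
- Otherwise, if $M=\mathrm{both}$, then $r(\beta',s,M)=\epsilon(\beta')\vee\delta_s$ and $\delta_s\le\rho(\theta)$.
- In the remaining case, $\phi(\beta')\vee\frac12\ge\phi_*$ gives $r(\beta',s,M)\le\epsilon(\beta')\vee\delta_s^{\phi_*}$, and $\delta_s^{\phi_*}\le\rho(\theta)$.

Theorem 4.1 now applies.

(ii) Let $t=\delta_s^{\phi_*}$ and $b=b_{t,\beta_*}$, centered at $x_0$. Since $\phi_*\ge1/2$, Lemma B.2(i) shows that (3.1) holds. Moreover $t/\epsilon(\beta_*)=(\delta_s\sqrt N)^{\phi_*}\to\infty$. Hence $|\widehat g(x_0)|\ge c_2t/2$ with probability tending to one under $Q_b$. By Lemma 3.2 with $g=0$, the same holds under the mixture of the $P_S^n$. Take $P_n$ to be the $P_S$ that gives this event the largest probability. ∎

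#### Proof of Theorem 4.3

Since $\Gamma(\Lambda_nr)=\Gamma(r)/\Lambda_n$, it suffices to prove $\Gamma(r)\asymp N^\kappa$.

*Upper bound.* The ratio in (2.6) is at most one if $M=\mathrm{both}$ or if its numerator is $\epsilon(\beta')$. Otherwise its numerator is $\delta_s^y$, where $y=\phi(\beta')\vee\frac12\in[\phi_*,\bar\phi]$. We have $r(\theta)\ge\delta_s^{\bar\phi}$ and $r(\theta')\ge N^{-y/2}$. A maximum is at least any weighted geometric mean, so
$$r(\theta)\vee r(\theta')\ge\big(\delta_s^{\bar\phi}\big)^{y/\bar\phi}\big(N^{-y/2}\big)^{1-y/\bar\phi}=\delta_s^y\,N^{-\frac y2(1-y/\bar\phi)}.$$
The function $y(1-y/\bar\phi)$ decreases for $y\ge\bar\phi/2$, and $\phi_*\ge1/2>\bar\phi/2$. The ratio is therefore at most $N^\kappa$.

*Lower bound.* Put $u=\phi_*/(2\bar\phi)\in(1/4,1/2)$ and $s=\lceil nN^{-u}/\ln d_z\rceil$. Then $s\to\infty$, $s\le n^{3/4}$ and $\delta_s\asymp N^{-u}$. Take $\theta=(\bar\beta,s,M)$ with $M\in\{\mathrm{OR},\mathrm{PS}\}$, and $\theta'=(\beta_*,1,\mathrm{both})$. Then
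$$r(\theta)\asymp r(\theta')\asymp N^{-\phi_*/2},\qquad r(\beta_*,s,M)\ge\delta_s^{\phi_*}\asymp N^{-\phi_*^2/(2\bar\phi)}.$$
The ratio is at least $cN^\kappa$.

If $\underline\beta\le d_x/2$, then $\phi_*=1/2$, which gives the stated value of $\kappa$. ∎

## Appendix B. Supporting Lemmas

**Lemma B.1 (Pilot Estimates).** *Let Assumptions 2.1 and 2.2 hold. Suppose one of the two models is correct with an $s$-sparse coefficient $\vartheta$, and let $\widehat\vartheta$ be its pilot estimate. With probability at least $1-1/n$,*
$$\|\widehat\vartheta-\vartheta\|_1\lesssim s\sqrt{\ln d_z/n},\qquad\|\widehat\vartheta-\vartheta\|_2^2\lesssim\delta_s .$$

*Proof.* We follow the convexity argument of van de Geer (2008). Let $\ell_\Delta$ be the loss at $\vartheta+\Delta$ minus the loss at $\vartheta$. Both losses are convex and 3-Lipschitz in the linear index.

Given $Z$, the expected loss has derivative zero at the true index, and second derivative at least $c$ within distance one of it. For the outcome loss this follows from $|Y-m^\star|\le2$ and $\pi^\star\ge\eta$. For the logistic loss it follows from overlap. Convexity gives $\mathbb E\ell_\Delta\gtrsim\mathbb E[(\Delta'Z)^2\wedge|\Delta'Z|]$.

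For unit vectors $u$, Assumption 2.1(iii) gives $\mathbb E(u'Z)^2\ge1/K$ and $\mathbb E(u'Z)^4\le2K^2$. The Paley–Zygmund inequality yields $P\{(u'Z)^2\ge1/(2K)\}\ge c$. Hence, for some $c_3>0$,
$$\mathbb E\ell_\Delta\ge c_3\big(\|\Delta\|_2^2\wedge\|\Delta\|_2\big).$$

Put $R=8s\lambda/c_3$ and $n_0=n-n_1$. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that composing with $L$-Lipschitz maps that vanish at zero multiplies the expected absolute supremum of a Rademacher process by at most $2L$. With symmetrization and $\|Z\|_\infty\le1$, it gives
$$\mathbb E\sup_{\|\Delta\|_1\le R}|(\mathbb E_{\rm p}-\mathbb E)\ell_\Delta|\le12R\sqrt{2\ln(2d_z)/n_0}.$$
Changing one observation changes the supremum by at most $6R/n_0$. By the bounded differences inequality and $d_z\ge n$, the supremum is at most $\lambda R/4$ with probability at least $1-1/n$, provided $C_\lambda$ is large enough.

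On that event, let $\Delta=t(\widehat\vartheta-\vartheta)$, where $t\in(0,1]$ is the largest value with $\|\Delta\|_1\le R$. By convexity, the penalized objective at $\vartheta+\Delta$ is no larger than at $\vartheta$. The triangle inequality on the support of $\vartheta$ then gives
$$c_3\big(\|\Delta\|_2^2\wedge\|\Delta\|_2\big)+\lambda\|\Delta\|_1\le2\lambda\sqrt s\,\|\Delta\|_2+\lambda R/4 .$$
Since $s\lambda^2\lesssim1/\ln n$, this rules out $\|\Delta\|_2>1$. Using $2\lambda\sqrt s\|\Delta\|_2\le c_3\|\Delta\|_2^2/2+\lambda R/4$, we obtain
$$c_3\|\Delta\|_2^2/2+\lambda\|\Delta\|_1\le\lambda R/2 .$$
Thus $\|\Delta\|_1\le R/2$, so $t=1$, and both bounds follow. ∎

Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^{d_x}$, with $0\le\psi\le1$ and $\psi(0)=1$. The next lemma is classical.

**Lemma B.2 (Bumps).** *There is a constant $0<c_2\le c_1$ such that the following holds uniformly over $\beta\in[\underline\beta,\bar\beta]$.*

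*(i) For $t\in(0,1]$ and any $x_0\in[0,1]^{d_x}$, the function $b_{t,\beta}(x)=c_2t\,\psi\{(x-x_0)/t^{1/\beta}\}$ belongs to $\mathcal H(\beta)$. It satisfies $\|b_{t,\beta}\|_\infty=b_{t,\beta}(x_0)=c_2t$ and $\|b_{t,\beta}\|_2\le c_2t^{1/\phi(\beta)}$.*

*(ii) For every estimator there is $g\in\mathcal H(\beta)$, with $|g|\le1/4$, such that $Q_g(\|\widehat g-g\|_\infty\ge c\,\epsilon(\beta))\ge1/2-o(1)$.*

*Proof.* (i) Let $h=t^{1/\beta}$ and $l=\lceil\beta\rceil-1$. Derivatives of order $j\le l$ are bounded by $Cc_2h^{\beta-j}$. Increments of those of order $l$ are bounded by
$$Cc_2h^{\beta-l}\big(1\wedge\|x-y\|_2/h\big)\le Cc_2\|x-y\|_2^{\beta-l}.$$
A small $c_2$ gives membership in $\mathcal H(\beta)$. The $L^2$ norm is at most $c_2th^{d_x/2}=c_2t^{1/\phi(\beta)}$.

(ii) Let $J=\lceil N^{1/(2\beta+d_x)}\rceil$ and $t=J^{-\beta}$, so that $2^{-\bar\beta}\epsilon(\beta)\le t\le\epsilon(\beta)$. Center a bump $b_j$ in each of the $J^{d_x}$ cubes of side $1/J$. These bumps have disjoint supports, and $\|b_j\|_2^2\le c_2^2/N$. The likelihood ratio of $Q_{b_j}$ to $Q_0$ is $1+2Vb_j(X)$. Hence
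$$\chi^2\Big(J^{-d_x}\sum_jQ_{b_j}^n,\ Q_0^n\Big)\le J^{-d_x}\big(1+4c_2^2/N\big)^n\le N^{-d_x/(2\bar\beta+d_x)}n^{4c_2^2}.$$
This tends to zero for small $c_2$. So the test that rejects $Q_0$ when $\|\widehat g\|_\infty\ge c_2t/2$ has error probabilities summing to at least $1-o(1)$ against the mixture. Either error implies an estimation error of at least $c_2t/2$. ∎

**Lemma B.3 (Design Conditions).** *There is $K_0=K_0(d_x)$ such that all the laws $Q_g$ and $P_S$ satisfy Assumption 2.1(ii)–(iii) for $K\ge K_0$.*

*Proof.* The variable $X$ is uniform and $\|Z\|_\infty\le1$. Given $X$, the density of $W$ relative to the uniform law is at most three. Let $u$ be a unit vector with $W$-block $u_W$. Then $(u'Z)^2\le2(d_x+2)+2(u_W'W)^2$. For independent fair signs, $\mathbb E\exp\{(u_W'W)^2/4\}\le\sqrt2$. Thus
$$\mathbb E[\exp\{(u'Z)^2/8\}\mid X]\le3\sqrt2\,e^{(d_x+2)/4}.$$
Jensen's inequality gives the required exponential moment for large $K$.

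Under $Q_0$, the variables $V,X,W$ are independent and uniform. Hence $\mathbb E_{Q_0}(u'Z)^2\ge c$ and $\mathbb E_{Q_0}(u'Z)^4\le C$, with constants depending only on $d_x$. Relative to $Q_0$, the density of $Z$ is at least $1/2$ under $Q_g$ and at least $\mathbf 1_{\Omega_S}/4$ under $P_S$. By Cauchy–Schwarz and (A.7), under either law
$$\mathbb E(u'Z)^2\ge\tfrac14\big(c-\sqrt{2C}/n\big).$$
This is at least $1/K$ for large $K$ and $n$. ∎
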